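# THE ASYMPTOTIC MINIMAX REGRET OF PERIODIC SPLINE SMOOTHING WITH UNKNOWN ORDER AND SMOOTHING PARAMETERS

Claude

*Autonomous unpublished manuscript*

An arbitrary regression function is observed at $n$ evenly spaced points with normal errors of known variance. The regret of an estimate is the amount by which its mean square error exceeds that of the best periodic smoothing spline. The order of the spline ranges over a compact interval, and its degrees of freedom over an interval that lies above every power of $\log n$ and is $o(n)$. We show that $n$ times the minimax regret, over all functions and all estimates, converges to an explicit constant. No rule for choosing a spline from this class attains the constant. It is attained by an estimate that rotates the residuals of the spline chosen by Mallows' $C_p$. A variant has regret $O(1/n)$ uniformly over all functions and, under the usual Gaussian process model, comes arbitrarily close to the second-order efficiency of modified maximum likelihood.

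*Key words and phrases.* Nonparametric regression, oracle inequality, second-order efficiency, unbiased risk estimate, generalized cross validation, modified maximum likelihood.

## 1. Introduction.

A smoothing spline depends on an order and a smoothing parameter, and the best values of both depend on the unknown function. Generalized cross validation (GCV) and Mallows' $C_p$ choose the smoothing parameter optimally to first order [Li (1986)]. Modified maximum likelihood (MML) is less variable, but it can be badly biased for fixed functions [Wahba (1985), Efron (2001) and Kou (2004)]. Stein (1993) let the order vary continuously and compared the two methods through the second term in the risk. For linearized versions of the estimates, he found that under a Gaussian process model this term is of order $1/n$, with a smaller constant for MML. His simulations also showed that altering one Fourier coefficient of a fixed function can reverse the comparison. Serra and Krivobokova (2017) give later results on estimating the order.

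Behind this comparison lies a more basic question. How much must any estimate pay for not knowing the two parameters, if nothing is assumed about the function? This paper finds the amount exactly, in the asymptotic setting described next.

Suppose
$$Y_i=f((i-1)/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is known. Risk is expected average squared error at the design points. The periodic spline of order $\alpha/2$ multiplies the Fourier coefficients at frequency $k$ by approximately $\{1+(k/K)^\alpha\}^{-1}$. The cutoff $K$ is proportional to the degrees of freedom. We let $\alpha$ range over a compact interval in $(1,\infty)$, and $K$ over an interval that lies above every power of $\log n$ and is $o(n)$. The main result is that
$$\inf_{\hat f}\,\sup_f\ \{\text{risk of }\hat f-\text{risk of the best spline}\}=\frac{\sigma^2}{n}\Big\{\max_\alpha\rho(\alpha)+o(1)\Big\},\tag{1.1}$$
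with $\rho$ given in (2.2). Neither the infimum nor the supremum is restricted.

The closest earlier results concern a fixed order. Let $R^*$ be the best risk in units of $\sigma^2/n$. In these units, Kneip (1994) bounded the regret of $C_p$ by a multiple of $(1+R^*)^{1/2}$. Chernousova, Golubev and Krymova (2013) obtained a logarithmic bound by exponential weighting, and Bellec and Yang (2020) obtained an unspecified absolute constant by $Q$-aggregation. These bounds hold for every sample size and for general ordered families of smoothers, but they do not identify a constant. Moreover, splines of different orders do not form an ordered family, and the bound of Bellec and Yang grows with the logarithm of the number of orders allowed. To our knowledge, (1.1) is the first exact constant for this problem even when the order is fixed, and the first bounded regret over a continuum of orders.

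Section 2 states the result. It also shows that every rule for choosing the parameters, including GCV and MML, has a strictly larger worst-case regret.

Section 3 constructs an optimal estimate. If the periodogram is far from a power law, blockwise James–Stein estimation beats every spline by a wide margin. Otherwise we start from the spline chosen by $C_p$ and apply an orthogonal matrix to its residuals in a set of frequency bands. This leaves the apparent value of $C_p$ unchanged and reduces the degrees of freedom spent on tuning.

Section 4 returns to the stochastic model. There the minimax estimate improves on Stein's constant for GCV. His constant for MML can be approached arbitrarily closely without giving up bounded regret. Proofs are in the Appendices.

## 2. The minimax regret.

Take the real discrete Fourier transform of the data and divide by $\sigma$. The coordinate corresponding to the mean is estimated by its observed value, which adds the same amount to every risk. An independent normal prior with variance tending to infinity shows that this coordinate does not affect the lower bounds either, so we drop it.

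What remains is $Z\sim N(\mu,I_N)$, with a frequency $k_i$ attached to coordinate $i$. For $\theta=(\kappa,\alpha)$ and $K=e^\kappa$, let
$$\log s(k;\theta)=\alpha\log(K/k)+\psi_n(k,\alpha),\qquad q=\frac1{1+s},\qquad a=1-q.\tag{2.1}$$
A subscript $i$ means evaluation at $k_i$. The spline is the coordinatewise product $a(\theta)Z$. Write
$$R(\delta,\mu)=E|\delta(Z)-\mu|^2,\qquad R(\theta,\mu)=\sum_i(q_i^2\mu_i^2+a_i^2).$$
These are risks in units of $\sigma^2/n$.

Let $\mathcal A=[\alpha_-,\alpha_+]\subset(1,\infty)$ and $\Theta_n=[\log K_-,\log K_+]\times\mathcal A$. If $\alpha_-<\alpha_+$, put $p=2$ and let $\mathcal A^+\subset(1,\infty)$ be a compact interval containing $\mathcal A$ in its interior. If the order is fixed, put $p=1$ and $\mathcal A^+=\mathcal A$, and regard $\kappa$ as the only parameter. We assume the following, where $c$ and $C$ denote generic positive constants.

**(A1)** $K_-/(\log n)^r\to\infty$ for every $r$, $K_+\ge2K_-$ and $K_+/n\to0$.

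**(A2)** The $k_i$ lie in $[1,c_1n]$. Their counting function $\nu(x)=\#\{i:k_i\le x\}$ satisfies $\nu(x)\le Cx$. For some $c_0>0$ and each $x>0$, $\nu(xK)/K\to c_0x$ uniformly in $K\in[K_-,K_+]$.

**(A3)** On $[1,c_1n]\times\mathcal A^+$, the function $\psi_n$ and its derivatives in $(\log k,\alpha)$ of order at most 3 are continuous and bounded by $Ck/n$.

For the splines of Stein (1993), $k_i=\min(i,n-i)$, $\alpha=\theta_2$, $K^\alpha=n\theta_1/2$ and $\psi_n=\log\sum_{j\in\mathbb Z}|1+jn/k|^{-\alpha}$. Condition (A2) holds with $c_0=2$ and $c_1=1/2$. Condition (A3) follows by termwise differentiation, since $|1+jn/k|\ge|j|n/(2k)$ for $j\ne0$. Taking $\psi_n=0$ covers any other quadratic penalty whose nonzero eigenvalues $k_i^\alpha$ obey (A2).

To define the constants, use the same letters for the limiting functions on $(0,\infty)$:
$$q(x)=\frac{x^\alpha}{1+x^\alpha},\qquad a=1-q,\qquad \ell(x)=(\alpha,-\log x)'.$$
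When $p=1$, take $\ell=\alpha$. The components of $w=(\int a^2q\,\ell\ell'\,dx)^{-1/2}aq^{1/2}\ell$ are orthonormal in $L^2(0,\infty)$. For a function $\varphi$, let $\langle\varphi\rangle=\int\varphi\,ww'\,dx$, a $p\times p$ matrix. Define
$$\Phi(\alpha)=-\frac1\pi\int_0^\infty\log\det\Big\langle\frac{t^2}{t^2+q^2}\Big\rangle dt,\qquad\tau(\alpha)=2\operatorname{tr}\langle q(1-a^2)\rangle,$$
$$\rho=4\Phi-\tau,\qquad\rho_S=4\operatorname{tr}\langle q\rangle-\tau.\tag{2.2}$$
These are continuous in $\alpha$. Appendix A shows that
$$0\le\Phi<\operatorname{tr}\langle q\rangle=\frac p3\Big(1+\frac1\alpha\Big),\qquad2\operatorname{tr}\big(\langle1/q\rangle^{-1}\big)=\frac p\alpha.\tag{2.3}$$
In particular, $\rho<\rho_S$.

**THEOREM 2.1.** *Under* (A1)–(A3), *there are estimates $\delta_n$ such that*
$$R(\delta_n,\mu)\le R(\theta,\mu)+\rho(\alpha)+o(1)$$
*uniformly over all $\mu\in\mathbb R^N$ and all $\theta=(\kappa,\alpha)\in\Theta_n$.*

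The bound cannot be improved, even against the splines in a shrinking neighborhood of a known point.

**THEOREM 2.2.** *Assume* (A1)–(A3). *Let $\theta_n=(\log K_n,\alpha)\in\Theta_n$ with $\alpha$ fixed, and let $r_n\to0$ with $r_nK_n^{1/2}\to\infty$. For any estimates $\delta_n$,*
$$\liminf_{n\to\infty}\ \sup_\mu\Big\{R(\delta_n,\mu)-\min_{|\theta-\theta_n|\le r_n}R(\theta,\mu)\Big\}\ge\rho(\alpha).$$
*If $\delta_n=a(\hat\theta)Z$ for a statistic $\hat\theta$ with values in $\mathbb R\times\mathcal A^+$, then $\rho$ may be replaced by $\rho_S$.*

Applying Theorem 2.2 at interior points of $\Theta_n$ and using continuity of $\rho$ gives (1.1).

**COROLLARY 2.1.** *Under* (A1)–(A3),
$$\lim_{n\to\infty}\ \inf_\delta\ \sup_\mu\Big\{R(\delta,\mu)-\min_{\theta\in\Theta_n}R(\theta,\mu)\Big\}=\max_{\alpha\in\mathcal A}\rho(\alpha).$$

For a fixed function, the restriction on the cutoff can usually be removed.

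**COROLLARY 2.2.** *For periodic splines, take $K_+=n/\log n$ and $K_-=n^b$ with $0<b<1/(2\alpha_++1)$. For every nonconstant Hölder continuous $f$ on the circle, the estimates of Theorem* 2.1 *satisfy*
$$\limsup_{n\to\infty}\Big\{R(\delta_n,\mu)-\inf_{K>0,\ \alpha\in\mathcal A}R(\theta,\mu)\Big\}\le\max_{\alpha\in\mathcal A}\rho(\alpha).$$

Table 1 gives some values. For cubic splines the minimax regret is about $0.66\,\sigma^2/n$. Every rule for choosing the smoothing parameter has worst-case regret at least about $1.03\,\sigma^2/n$.

**TABLE 1**

*Constants in units of $\sigma^2/n$. The last three columns refer to the stochastic model of Section* 4.

| $\alpha$ | $p$ | $\rho$ | $\rho_S$ | $p/\alpha$ | $4\Phi-2\operatorname{tr}\langle q\rangle$ | $2\operatorname{tr}\langle q\rangle$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 0.82 | 1.19 | 0.50 | 0.64 | 1.00 |
| 2 | 2 | 1.74 | 2.29 | 1.00 | 1.45 | 2.00 |
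| 4 | 1 | 0.66 | 1.03 | 0.25 | 0.46 | 0.83 |
| 4 | 2 | 1.41 | 1.96 | 0.50 | 1.12 | 1.67 |

Entries involving $\Phi$ were obtained by quadrature and are not used in the proofs.

## 3. Construction of the estimate.

For a weakly differentiable $\delta$, put
$$\operatorname{SURE}(\delta)=|\delta(z)-z|^2+2\operatorname{div}\delta(z)-N.$$
If $\delta(Z)$ is square integrable and has integrable derivatives, then $E\operatorname{SURE}(\delta)=R(\delta,\mu)$ [C. Stein (1981)]. For a spline this is the $C_p$ criterion
$$U(\theta)=U(\theta;z)=\sum_i(q_i^2z_i^2-2q_i+1).$$

Estimates can be joined at a cost that does not depend on how far apart they are.

**LEMMA 3.1.** *Let $\delta=\sum_j\chi_j^2\delta_j$, where the finitely many $\chi_j$ are Lipschitz, $\sum\chi_j^2=1$, and $\delta_j$ is weakly differentiable near the support of $\chi_j$. Then, almost everywhere,*
$$\operatorname{SURE}(\delta)\le\sum_j\chi_j^2\operatorname{SURE}(\delta_j)+4\sum_j|\nabla\chi_j|^2.$$

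The lemma follows by completing a square in the mixing identity of Leung and Barron (2006). It is the analogue of the IMS localization formula for Schrödinger operators [Simon (1983)].

Put $\eta=K_-^{-1/2}$ and $\gamma=K_-^{-1/5}$. Consider the nonempty *blocks* $I_b=\{i:b\eta\le\log k_i<(b+1)\eta\}$, with sizes $m_b$, and set
$$S_b=\sum_{I_b}z_i^2,\qquad A_b=\sum_{I_b}q_i^2z_i^2,\qquad B_b=\sum_{I_b}q_i,\qquad d_b=A_b^{1/2}-B_b^{1/2}.$$
We measure departure from a power law by
$$D(\theta;z)=\sum_bd_b^2,\qquad\Gamma(z)=\min_{\theta\in\Theta_n}\{D(\theta;z)/K\}^{1/2}.$$
As functions of $z$, $D^{1/2}$ is 1-Lipschitz and $\Gamma$ is $K_-^{-1/2}$-Lipschitz.

When $\Gamma$ is large, we use the blockwise James–Stein estimate $\delta_0$, which equals $\{1-(m_b-2)_+/S_b\}z_i$ on $I_b$. Such estimates are standard in first-order adaptation; see Cavalier and Tsybakov (2001).

When $\Gamma$ is small, let $\tilde\theta=(\tilde\kappa,\tilde\alpha)$ minimize $U$ over $\Theta_n^+=[\log K_--1,\log K_++1]\times\mathcal A^+$. Fix integers $L$ and $L'$, and put $\mathcal J_l=[e^{(l-1)/L},e^{l/L})$ for $-L^2<l\le L^2$. For each point $g$ of the lattice $\mathbb Z^p/L'$, define the *bands* $J_l=\{i:k_ie^{-g_1}\in\mathcal J_l\}$. Let $z_{J_l}$ be $z$ with the coordinates outside $J_l$ set to 0. The band residuals, and the spline corrected by a square matrix $T$, are
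$$e_l=\frac{\sum_{J_l}q_i(\tilde\theta)z_i^2-(\#J_l-1)}{|z_{J_l}|},\qquad\delta_{g,T}=a(\tilde\theta)z+\sum_l(Te)_l\frac{z_{J_l}}{|z_{J_l}|}.$$

On $L^2(0,\infty)$, let $Q$ be multiplication by $q$ and let $P$ be the projection onto the span of the components of $w$. Let $u_l$ be the restriction of $q^{-1/2}$ to $e^t\mathcal J_l$, scaled to have norm 1. Define the matrix
$$\Omega_{kl}(t,\alpha)=\int u_k\,(I-P)Qu_l\,dx.$$
It is continuous in $(t,\alpha)$.

**PROPOSITION 3.1.** *Assume* (A1)–(A3), *fix $L$ and $L'$, and let $n\to\infty$.*

(a) *There are $M_n\to\infty$ such that $\operatorname{SURE}(\delta_0)\le\min_{\Theta_n}U-M_n$ almost everywhere on $\{\Gamma\ge\gamma\}$.*

(b) *On $\{\Gamma<3\gamma\}$, the minimizer $\tilde\theta$ is unique and continuously differentiable, with derivative of norm $O(e^{-\tilde\kappa/2})$.*

(c) *Uniformly on that set, for $|\tilde\theta-g|$ and $T$ bounded,*
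$$\operatorname{SURE}(\delta_{g,T})=U(\tilde\theta)+|(I-T)e|^2-|e|^2+4\operatorname{tr}\langle q\rangle+4\operatorname{tr}(T\Omega)+o(1).\tag{3.1}$$
*Here $\langle q\rangle$ is evaluated at $\tilde\alpha$ and $\Omega$ at $(g_1-\tilde\kappa,\tilde\alpha)$.*

The case $T=0$ of (3.1) is the excess optimism of $C_p$ [see Tibshirani and Rosset (2019)]. The key point is that the terms in $e$ also cancel whenever $I-T$ is orthogonal. We are therefore free to choose the orthogonal matrix that makes the last trace smallest.

Let $\|\cdot\|_1$ denote the sum of the singular values. Choose an orthogonal $V_g$ with $\operatorname{tr}(V_g\Omega)=\|\Omega\|_1$, where $\Omega$ is evaluated at $t=0$ and the order of $g$. Let $\lambda_g(\theta)=\prod_j\cos\{\pi L'(\theta_j-g_j)/2\}$ when $|\theta-g|_\infty\le1/L'$, and 0 otherwise, so that $\sum_g\lambda_g^2=1$. The estimate is
$$\delta=\sin^2\!\omega\ \delta_0+\cos^2\!\omega\sum_g\lambda_g(\tilde\theta)^2\,\delta_{g,I-V_g},\qquad\omega=\frac\pi2\min\{1,(\Gamma/\gamma-1)_+\}.\tag{3.2}$$
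Theorem 2.1 holds for (3.2) when $L$ and $L'$ increase suitably slowly with $n$. We make no claim about its behavior in small samples.

## 4. Stochastic regression functions.

In the model of Stein (1993), the $\mu_i$ are independent $N(0,s_i(\theta))$, and the spline with the true $\theta$ is the best predictor. Let
$$\mathcal E(\delta,\theta)=E\{R(\delta,\mu)-R(\theta,\mu)\}$$
be the excess risk under this model. Evaluating the integrals in his (3.3) and (3.4) gives, with $p=2$, the constants $p/\alpha$ for linearized MML and $2\operatorname{tr}\langle q\rangle$ for linearized GCV. Stein (1990) treats a fixed order.

**THEOREM 4.1.** *Assume* (A1)–(A3). *In both statements below, $\theta_n\in\Theta_n$ is any sequence with fixed order $\alpha$, and the estimates do not depend on it.*

(a) *The estimates constructed for Theorem* 2.1 *satisfy*
$$\limsup\mathcal E(\delta_n,\theta_n)\le4\Phi-2\operatorname{tr}\langle q\rangle<2\operatorname{tr}\langle q\rangle.$$

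(b) *For every $\epsilon>0$ there are estimates $\delta_n^\epsilon$ such that*
$$\limsup\mathcal E(\delta_n^\epsilon,\theta_n)\le\frac p\alpha+\epsilon\quad\text{and}\quad\limsup\ \sup_\mu\Big\{R(\delta_n^\epsilon,\mu)-\min_{\Theta_n}R(\theta,\mu)\Big\}<\infty.$$

Thus the second-order inefficiency of GCV under the model is not a necessary price for protection against arbitrary functions. Part (b) is a compromise of the kind proposed by Hodges and Lehmann (1952). Its bound on the regret depends on $\epsilon$.

# APPENDICES

## Appendix A. Preliminary results.

Call a sequence *negligible* if it is $o((\log n)^{-r})$ for every $r$. Positive powers of negligible sequences are negligible, and so are $\eta$ and $\gamma$. Say that a sequence $(\theta,z)$ with $\theta\in\Theta_n^+$ *fits* if $D(\theta;z)/K$ is negligible. Statements proved for arbitrary sequences hold uniformly. We pass without comment to subsequences along which $\alpha$ converges.

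Let $\ell_i=\nabla_\theta\log s_i$ and $H=\sum a_i^2q_i\ell_i\ell_i'$. By (A3), $a_i\le C\min\{1,(K/k_i)^\alpha\}$ and $|\ell_i|\le C(1+|\log(k_i/K)|)$. Also, $a$ and $q$ vary by a factor $1+O(\eta)$ within a block. Write $\bar a_b$ for the maximum of $a$ on $I_b$, and $o_b$ for $m_b$ times the range of $q$ on $I_b$. By (A2),
$$\sum_bm_b\bar a_b\le CK,\qquad\sum_bo_b\le C\eta K.\tag{A.1}$$
The number of blocks is $b_n=O(\eta^{-1}\log n)=o(\gamma^2K_-)$.

The same bounds control the tails of Riemann sums, so $H/K\to c_0\int a^2q\,\ell\ell'\,dx$, which is positive definite. The other deterministic sums below converge to their integrals in the same way. Finally,
$$\nabla q=-aq\ell,\qquad\nabla^2q=aq\{(a-q)\ell\ell'-\nabla\ell\},\qquad\nabla U=-2\sum a_i\ell_i(q_i^2z_i^2-q_i).\tag{A.2}$$

**LEMMA A.1.** *Suppose $(\theta,z)$ fits.*

(a) *If $\theta^*\in\Theta_n^+$ and $|\theta^*-\theta|$ is negligible, then $(\theta^*,z)$ fits.*

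(b) *If $|\varphi|+|\partial\varphi/\partial\log k|\le Ca\log^2n$, then $\sum_i\varphi(k_i)(q_i^2z_i^2-q_i)=o(K)$. The same holds for a sum over an interval of frequencies in $[K/C,CK]$ on which $\varphi$ and $\partial\varphi/\partial\log k$ are bounded.*

(c) *$\nabla^2U(\theta^*)=2H(\theta)+o(K)$ for $\theta^*$ as in* (a).

PROOF. Since $A_b\le2B_b+2d_b^2$, (A.1) gives $\sum\bar a_b(A_b+B_b)\le CK$.

In (a), $|q_i(\theta^*)/q_i-1|\le\zeta a_i$ with $\zeta$ negligible. So $d_b$ changes by at most $\zeta\bar a_b(A_b^{1/2}+B_b^{1/2})$, and $D^{1/2}$ changes by $O(\zeta K^{1/2})$.

In (b), replacing $\varphi$ by one of its values on each block costs $O(\eta K\log^2n)$. Since $|A_b-B_b|\le d_b^2+2|d_b|B_b^{1/2}$, what remains is $O[\{D+(DK)^{1/2}\}\log^2n]$. Both terms are $o(K)$. An interval cuts at most two blocks. Each contributes $O(m_b+D)$, which is $o(K)$ by (A2).

For (c), apply (a) and (b) to
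$$\nabla^2U=2\sum a_i^2\ell_i\ell_i'\,q_i^2z_i^2+2\sum\frac{\nabla^2q_i}{q_i}(q_i^2z_i^2-q_i).\qquad\square$$

**LEMMA A.2.** *Let $\theta^\circ\in\Theta_n^+$ and $\theta\in\mathbb R\times\mathcal A^+$, and put $y=\log(k/K^\circ)$. For large $n$, throughout at least one of the ranges $0\le y\le1$ and $2\le y\le3$,*
$$|q(k;\theta)-q(k;\theta^\circ)|\ge c\min(1,|\theta-\theta^\circ|).$$

PROOF. On these ranges $\log s^\circ$ is bounded, and
$$\log s-\log s^\circ=\alpha(\kappa-\kappa^\circ)-(\alpha-\alpha^\circ)y+o(|\alpha-\alpha^\circ|).$$
An affine function whose modulus is at most $t$ at a point of each range has coefficients at most $3t$. Hence $|\log s-\log s^\circ|\ge c|\theta-\theta^\circ|$ throughout one range. $\square$

**LEMMA A.3.** *If $(\theta^\circ,z)$ fits, $\theta\in\Theta_n^+$ and $U(\theta)\le U(\theta^\circ)+O(1)$, then $|\theta-\theta^\circ|$ is negligible.*

PROOF. Choose $\bar q_b$ between the extremes of $q$ on $I_b$ so that $A_b=\bar q_b^2S_b$. Define $\bar q_b^\circ$ likewise, and put $\Delta_b=\bar q_b-\bar q_b^\circ$. By (A.1),
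$$U(\theta)-U(\theta^\circ)=\sum_bG_b+O\{\eta(K+K^\circ)\},\qquad G_b=\Delta_b^2S_b+2\Delta_b(\bar q_b^\circ S_b-m_b).$$
Let $\bar d_b=\bar q_b^\circ S_b^{1/2}-(m_b\bar q_b^\circ)^{1/2}$. Then $(\bar d_b-d_b^\circ)^2\le o_b^\circ$, so $\sum\bar d_b^2\le\zeta K^\circ$ for a negligible $\zeta>0$.

If $\bar q_b^\circ S_b\ge m_b/4$, then
$$G_b\ge\tfrac12\Delta_b^2S_b-2(\bar q_b^\circ S_b-m_b)^2/S_b\ge\tfrac18m_b\Delta_b^2-18\bar d_b^2.$$
On the other blocks, $G_b\ge m_b\Delta_b^2/8-3m_b$ and $\bar d_b^2\ge m_b\bar q_b^\circ/4$. Among these, the blocks with $\bar q_b^\circ\ge\zeta^{1/2}$ have total size at most $4\zeta^{1/2}K^\circ$. The rest contain only frequencies below $C\zeta^{1/(2\alpha^\circ)}K^\circ$, so by (A2) their total size is also a negligible multiple of $K^\circ$.

By (A.1), $\sum m_b\Delta_b^2=\sum(q_i-q_i^\circ)^2+O\{\eta(K+K^\circ)\}$. Apply Lemma A.2, centered at whichever point has the larger cutoff. For a negligible $\zeta'$,
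$$U(\theta)-U(\theta^\circ)\ge(K+K^\circ)\{c\min(1,|\theta-\theta^\circ|^2)-\zeta'\}.$$
The lemma follows because $1/K^\circ$ is negligible. $\square$

The next lemma is the source of the constant $\Phi$.

**LEMMA A.4.** *Let $u_l$ be the normalized restrictions to the intervals $\mathcal J_l$ of either $q^{-1/2}$ or $q^{1/2}$. Let $W$ have rows $\int u_lw'\,dx$. Let $Q_L$ be diagonal, with $l$th entry a value of $q$ on $\mathcal J_l$. As $L\to\infty$, uniformly in $\alpha\in\mathcal A^+$, $W'Q_LW\to\langle q\rangle$ and*
$$\operatorname{tr}Q_L-\|(I-WW')^jQ_L\|_1\to\Phi\qquad\text{for }j=\tfrac12,1.$$

PROOF. The argument applies equally when $\alpha$ converges as $L\to\infty$, which gives the uniformity. The projection of $w$ on the span of the $u_l$ tends to $w$ in $L^2$, and $q$ varies by $O(1/L)$ on each interval. Hence $W'\varphi(Q_L)W\to\langle\varphi(q)\rangle$ for every continuous $\varphi$ on $[0,1]$. In particular, $W'W\to I$.

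Put $Y=W(W'W)^{-1/2}$. The matrix $(I-WW')^j-(I-YY')$ has rank at most $p$ and norm tending to 0. It therefore suffices to treat $\|(I-YY')Q_L\|_1$.

Complete $Y$ to an orthogonal matrix $(Y,Y_\perp)$. Jacobi's identity for $F=I+Q_L^2/t^2$ gives
$$\log\det F-\log\det(Y_\perp'FY_\perp)=-\log\det(Y'F^{-1}Y).$$
Integrate, using $\int_0^\infty\log(1+x^2/t^2)\,dt=\pi x$ for $x\ge0$:
$$\operatorname{tr}Q_L-\|(I-YY')Q_L\|_1=-\frac1\pi\int_0^\infty\log\det(Y'F^{-1}Y)\,dt.$$
The integrand is bounded in modulus by $p\log(1+t^{-2})$, so dominated convergence applies. $\square$

PROOF OF (2.3). Clearly $\Phi\ge0$. For fixed $t$, rotate $w$ so that $\langle t^2/(t^2+q^2)\rangle$ is diagonal. Jensen's inequality for each density $w_j^2$ gives
$$-\log\det\langle t^2/(t^2+q^2)\rangle<\operatorname{tr}\langle\log(1+q^2/t^2)\rangle.$$
Integrating over $t$ gives $\Phi<\operatorname{tr}\langle q\rangle$.

Put $\beta=1/\alpha$. Under the densities proportional to $a^2q$ and $a^2$, the variable $q$ is Beta$(1+\beta,2-\beta)$ and Beta$(\beta,2-\beta)$, respectively. Each is an exponential family in $\beta$ with statistic $y=\log\{q/(1-q)\}=\alpha\log x$. The means $Eq$ are $(1+\beta)/3$ and $\beta/2$. Their second derivatives in $\beta$ vanish, so $E\{q(y-Ey)^2\}=Eq\operatorname{var}y$. Thus
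$$\operatorname{tr}\{(E\ell\ell')^{-1}E(q\ell\ell')\}=pEq$$
in both cases. These two traces are $\operatorname{tr}\langle q\rangle$ and $\operatorname{tr}(\langle1/q\rangle^{-1})$. $\square$

## Appendix B. Proof of the upper bounds.

PROOF OF LEMMA 3.1. We have
$$|\delta-z|^2=\sum\chi_j^2|\delta_j-z|^2-\sum\chi_j^2|\delta_j-\delta|^2.$$
Since $\sum\chi_j\nabla\chi_j=0$, also
$$\operatorname{div}\delta=\sum\chi_j^2\operatorname{div}\delta_j+2\sum\chi_j\nabla\chi_j'(\delta_j-\delta).$$
Now use $4x'y-|y|^2\le4|x|^2$ with $x=\nabla\chi_j$ and $y=\chi_j(\delta_j-\delta)$. $\square$

PROOF OF PROPOSITION 3.1. (a) Block $b$ contributes $m_b-(m_b-2)_+^2/S_b$ to $\operatorname{SURE}(\delta_0)$. Put $B_b^*=(m_b-2)_+\min_{I_b}q_i$, so that $0\le B_b-B_b^*\le o_b+2$. The contribution of the block to $U(\theta)-\operatorname{SURE}(\delta_0)$ is
$$A_b-2B_b+\frac{(m_b-2)_+^2}{S_b}\ge\frac{(A_b-B_b^*)^2}{A_b}-2(B_b-B_b^*)\ge\frac{d_b^2}2-3(B_b-B_b^*).$$
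When $\Gamma\ge\gamma$, the sum over blocks is at least $\gamma^2K/2-C\eta K-6b_n$. For large $n$ this exceeds $M_n=\gamma^2K_-/4$, which tends to infinity.

(b) Choose $\theta^\circ\in\Theta_n$ with $D(\theta^\circ;z)<9\gamma^2K^\circ$. By Lemma A.3, all minimizers lie in a ball of negligible radius about $\theta^\circ$, and so are interior to $\Theta_n^+$. By Lemma A.1, $U$ is strictly convex on this ball and $(\tilde\theta,z)$ fits. The same $\theta^\circ$ serves for all nearby $z$.

From now on evaluate everything at $\tilde\theta$. The implicit function theorem and (A.2) give
$$\partial\tilde\theta/\partial z_i=4(\nabla^2U)^{-1}a_iq_i^2z_i\ell_i.\tag{B.1}$$
By Lemma A.1, the sum of the squared norms of these vectors is $O(1/K)$.

(c) By (B.1) and Lemma A.1,
$$\operatorname{div}\{a(\tilde\theta)z\}-\sum a_i=4\operatorname{tr}\Big\{(\nabla^2U)^{-1}\sum a_i^2q_i^3z_i^2\ell_i\ell_i'\Big\}=2\operatorname{tr}\langle q\rangle+o(1).$$
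Let $\partial_l$ denote differentiation along the unit vector $z_{J_l}/|z_{J_l}|$. The divergence of this vector field is $(\#J_l-1)/|z_{J_l}|$. Expanding the square in SURE therefore gives
$$\operatorname{SURE}(\delta_{g,T})=U(\tilde\theta)+4\operatorname{tr}\langle q\rangle-2e'Te+|Te|^2+2\sum_{k,l}T_{lk}\,\partial_le_k+o(1).$$
It remains to show that $\partial_le_k=2\Omega_{kl}+o(1)$.

Put $n_l=\sum_{J_l}1/q_i$, which is of exact order $K$. Lemma A.1(b) gives $|z_{J_l}|^2=n_l+o(K)$ and $\sum_{J_l}q_iz_i^2=\#J_l+o(K)$. With $\tilde\theta$ held fixed, $\partial_le_k$ vanishes for $k\ne l$. For $k=l$ it equals
$$\frac{\sum_{J_l}q_iz_i^2+\#J_l-1}{|z_{J_l}|^2}=2\int qu_l^2\,dx+o(1).$$
The dependence on $\tilde\theta$ adds the inner product of
$$\nabla_\theta e_k=-n_k^{-1/2}\sum_{J_k}a_i\ell_i+o(K^{1/2})\quad\text{and}\quad\partial_l\tilde\theta=2n_l^{-1/2}H^{-1}\sum_{J_l}a_iq_i\ell_i+o(K^{-1/2}).\tag{B.2}$$
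This inner product is $-2\int u_kPQu_l\,dx+o(1)$, as required. $\square$

The same calculation shows that the whole derivative of $e$ with respect to $z$ is bounded. We use this in Appendix D.

PROOF OF THEOREM 2.1. The set $\{\Gamma\le2\gamma\}$ is compact, so the second term of (3.2) is Lipschitz with compact support. The first term is a James–Stein estimate multiplied by a bounded Lipschitz function. Hence SURE is unbiased for the risk of (3.2).

Apply Lemma A.4 to the restrictions of $q^{-1/2}$, with $Q_L=\operatorname{diag}(\int qu_l^2\,dx)$. The matrix $\Omega(0,\alpha)-(I-WW')Q_L$ has rank at most $p$ and norm $O(1/L)$. Therefore
$$\operatorname{tr}\langle q\rangle+\operatorname{tr}\Omega(0,\alpha)-\|\Omega(0,\alpha)\|_1\to\Phi(\alpha)$$
uniformly as $L\to\infty$.

Given $\epsilon>0$, choose $L$ large. Then choose $L'$ large, using the uniform continuity of $\Omega$. By (3.1), for large $n$,
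$$\operatorname{SURE}(\delta_{g,I-V_g})\le U(\tilde\theta)+4\Phi(\tilde\alpha)+\epsilon$$
wherever this estimate has positive weight in (3.2).

The weights $\sin\omega$ and $\lambda_g(\tilde\theta)\cos\omega$ have squared gradients summing to $O\{1/(\gamma^2K_-)\}=o(1)$. Apply Lemma 3.1 and let $\epsilon$ decrease slowly with $n$. We obtain estimates $\delta_n$ such that, uniformly in $z$,
$$\operatorname{SURE}(\delta_n)\le\sin^2\!\omega\,\operatorname{SURE}(\delta_0)+\cos^2\!\omega\,\{U(\tilde\theta)+4\Phi(\tilde\alpha)\}+o(1).\tag{B.3}$$

Now take any sequences $\theta\in\Theta_n$ and $\mu$, and fix a large $M$. Define
$$X=X(z)=-\tfrac12H^{-1/2}\nabla U(\theta;z),$$
$$\mathcal F=\{z:\Gamma\le2\gamma,\ U(\theta)-U(\tilde\theta)\le M+4\max\Phi\}.$$
Off $\mathcal F$, (B.3) and Proposition 3.1(a) give $\operatorname{SURE}(\delta_n)-U(\theta)\le-M+o(1)$. On $\mathcal F$, Lemmas A.3 and A.1 show that $|\theta-\tilde\theta|$ is negligible, that $(\theta,z)$ fits, and that $U(\theta)-U(\tilde\theta)=|X|^2+o(1)$. Thus, uniformly in almost all $z$,
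$$\operatorname{SURE}(\delta_n)-U(\theta)\le4\Phi(\alpha)-\min(|X|^2,M)+o(1).\tag{B.4}$$

Along a subsequence on which $\Pr(Z\in\mathcal F)\to0$, the difference of risks is at most $-M+o(1)$. We may therefore assume $\Pr(Z\in\mathcal F)\ge c>0$.

By the Gaussian Poincaré inequality, $D(\theta;Z)^{1/2}$ has variance at most 1. Since $D/K$ is negligible on $\mathcal F$, it follows that $ED(\theta;Z)/K$ is negligible. Put $\bar z_i=(1+\mu_i^2)^{1/2}$. The triangle inequality in $L^2$, applied to each block, gives $D(\theta;\bar z)\le ED(\theta;Z)$. So $(\theta,\bar z)$ fits. Since $\operatorname{var}Z_i^2=4\bar z_i^2-2$, Lemma A.1(b) gives
$$E|X-EX|^2=\operatorname{tr}\Big\{H^{-1}\sum a_i^2\ell_i\ell_i'(4q_i^3-2q_i^4)\Big\}+o(1)=\tau+o(1).$$

The vector $X-EX$ is quadratic in normal variables, so its fourth moment is bounded as well. If $|EX|^2\le M^{1/4}$, the inequality $\min(y,M)\ge y-y^2/M$ gives
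$$E\min(|X|^2,M)\ge\tau-CM^{-1/2}-o(1).$$
If $|EX|^2>M^{1/4}$, Chebyshev's inequality gives $E\min(|X|^2,M)\ge M^{1/4}/8\ge\tau$ for large $M$. Take expectations in (B.4), and let $n\to\infty$ and then $M\to\infty$. $\square$

PROOF OF COROLLARY 2.2. It suffices to show that, for large $n$, cutoffs outside $[K_-,K_+]$ do not lower the infimum.

At some fixed frequency, $\mu_i^2\ge cn$. Replacing any $K\le K_-$ by $2K_-$ lowers the squared bias by at least $cnK_-^{-2\alpha}$. It raises the variance by at most $CK_-$, which is of smaller order.

Any $K\ge K_+$ has risk at least $cn/\log n$. On the other hand, let $h\le1$ be a Hölder exponent of $f$. Jackson's theorem approximates $f$ uniformly within $O(n^{-h/4})$ by a trigonometric polynomial of degree at most $n^{1/4}$. Hence $K=n^{1/2}$ has risk $O(n^{1/2}+n^{1-\alpha/2}+n^{1-h/2})=o(n/\log n)$. $\square$

## Appendix C. Proof of the lower bounds.

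We use the van Trees inequality [Gill and Levit (1995)] in the following form. Suppose a smooth model has information matrix $\mathcal I(h)$, and $h$ has a smooth, compactly supported prior density with finite information matrix $\mathcal I_0$. Then, for every statistic $t$ and matrix $F$,
$$E|t-Fh|^2\ge\operatorname{tr}[F\{E\mathcal I(h)+\mathcal I_0\}^{-1}F'].$$

PROOF OF THEOREM 2.2. All quantities are evaluated at $\theta_n$ unless stated otherwise. Fix $L$ and let $J_l=\{i:k_i/K\in\mathcal J_l\}$. Give $h=(h_l)$ a prior as above, with $\Sigma=Ehh'$. Put
$$q_i^h=q_i\{1-h_l(\#J_l)^{-1/2}\}\quad\text{for }i\in J_l,$$
and $q_i^h=q_i$ outside the bands. Let $a^h=1-q^h$. Given $h$, let the $\mu_i$ be independent $N(0,1/q_i^h-1)$, which is possible for large $n$.

We bound the average regret under this prior from below. Given $h$, the $Z_i$ are independent $N(0,1/q_i^h)$, so $\mathcal I(h)\to I/2$ uniformly. Conditioning on $(h,Z)$ gives
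$$ER(\delta_n,\mu)=E\sum a_i^h+E|\delta_n-a^hZ|^2.\tag{C.1}$$
Take $W$ as in Lemma A.4 for the restrictions of $q^{1/2}$, and let $Q_L$ contain the averages of $q$ over the $\mathcal J_l$. Put $\Psi=Q_L^{1/2}WW'Q_L^{1/2}$.

Consider first the risk of the best spline. At $\theta_n$ itself,
$$ER(\theta_n,\mu)-E\sum a_i^h=E\sum(q_i-q_i^h)^2/q_i^h\to\operatorname{tr}(Q_L\Sigma).\tag{C.2}$$
With $\bar z_i^2=1+\mu_i^2$, we have $R(\theta,\mu)=U(\theta;\bar z)$.

For both $z=Z$ and $z=\bar z$, $\operatorname{var}(A_b\mid h)\le CB_b$. The difference $E(A_b\mid h)-B_b$ is $O(B_bK^{-1/2})$ on blocks meeting the bands and is 0 on the others. Since $d_b^2\le(A_b-B_b)^2/B_b$, we get $ED=O(b_n)$. Thus, with probability tending to 1, both $D(\theta_n;Z)$ and $D(\theta_n;\bar z)$ are at most $\gamma^2K$. Lemma A.1 applies on this event.

By (A.2), given $h$, the vector $X=X(\bar z)$ has mean $W'Q_L^{1/2}h+o(1)$, covariance $2\langle qa^2\rangle+o(1)$ and bounded fourth moment. On the event above, when $|X|\le M$, move from $\theta_n$ to $\theta_n+H^{-1/2}X$. This point is within $r_n$ of $\theta_n$ for large $n$. By Lemma A.1(c), the move lowers $R(\cdot,\mu)$ by $|X|^2+o(1)$.

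Letting $M\to\infty$ and using (C.1) and (C.2), we find that the average regret is at least
$$E|\delta_n-a^hZ|^2-\operatorname{tr}\{(Q_L-\Psi)\Sigma\}+2\operatorname{tr}\langle qa^2\rangle-o(1).\tag{C.3}$$

To bound the first term, project $\delta_n-aZ$, on each band, onto $(qZ)_{J_l}(\#J_l)^{-1/2}$. Let $\hat h_l$ be the coefficient, truncated to a bounded interval containing the support of $h_l$. Then
$$|\delta_n-a^hZ|^2\ge\sum_l(\hat h_l-h_l)^2\,\frac{\sum_{J_l}q_i^2Z_i^2}{\#J_l}.$$
The last ratio tends in probability to the $l$th entry of $Q_L$. By the van Trees inequality, the first term of (C.3) is at least $\operatorname{tr}\{Q_L(I/2+\mathcal I_0)^{-1}\}-o(1)$.

Smooth truncations of a normal density make $\mathcal I_0$ as close to $\Sigma^{-1}$ as we wish. Put $\Xi=Q_L-\Psi$. For every positive definite $\Sigma$, the lower limit in the theorem is therefore at least
$$\operatorname{tr}[Q_L\{2I-4(\Sigma+2I)^{-1}\}]-\operatorname{tr}(\Xi\Sigma)+2\operatorname{tr}\langle qa^2\rangle.\tag{C.4}$$
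By continuity this holds for positive semidefinite $\Sigma$ too.

Maximizing (C.4) is a matrix problem of the kind solved by Olkin and Pukelsheim (1982). The matrix $\Xi$ is positive definite, because no nonzero combination of the components of $w$ has compact support. Let
$$G=\Xi^{-1/2}(\Xi^{1/2}Q_L\Xi^{1/2})^{1/2}\Xi^{-1/2}.$$
Since $Q_L\ge\Xi$ and the square root is operator monotone, $G\ge I$. We may therefore take $\Sigma=2(G-I)$. From $G\Xi G=Q_L$,
$$\operatorname{tr}(Q_LG^{-1})=\operatorname{tr}(\Xi G)=\|(I-WW')^{1/2}Q_L\|_1.$$
Thus (C.4) equals
$$4\{\operatorname{tr}Q_L-\|(I-WW')^{1/2}Q_L\|_1\}-2\operatorname{tr}\Psi+2\operatorname{tr}\langle qa^2\rangle.$$
By Lemma A.4, this tends to $4\Phi-\tau=\rho$ as $L\to\infty$.

Now suppose $\delta_n=a(\hat\theta)Z$. Put $t=H^{1/2}(\hat\theta-\theta_n)$ and work on the event $D(\theta_n;Z)\le\gamma^2K$. If $|t|\le M$, then (A.2) gives
$$a_i(\hat\theta)-a_i=a_iq_i\{\ell_i'H^{-1/2}t+O(K^{-1}\log^2n)\}.$$
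By Lemma A.1(b),
$$|\delta_n-a^hZ|^2=|t-W'Q_L^{1/2}h|^2+h'\Xi h+o(1).\tag{C.5}$$
If $|t|>M$, Lemmas A.2 and A.1(b) give $|\delta_n-aZ|^2\ge cM^2$ for large $n$, while $|a^hZ-aZ|$ stays bounded. For large $M$, the left side of (C.5) then exceeds its value at $t=0$. So the right side of (C.5) is a lower bound in both cases, once $t$ is replaced by $t\,1\{|t|\le M\}$.

The van Trees inequality and (C.3) now give the bound
$$\operatorname{tr}\{\Psi(I/2+\mathcal I_0)^{-1}\}+2\operatorname{tr}\langle qa^2\rangle.$$
Let $\mathcal I_0\to0$ and then $L\to\infty$. The limit is $2\operatorname{tr}\langle q(1+a^2)\rangle=\rho_S$. $\square$

## Appendix D. Proof of the results from Section 4.

PROOF OF THEOREM 4.1. Under the model, the variables $\xi_i=q_i^{1/2}(q_iZ_i^2-1)$ are independent multiples of centered $\chi_1^2$ variables, with variances $2q_i$. Also,
$$X(Z)=H^{-1/2}\sum a_iq_i^{1/2}\ell_i\,\xi_i.$$
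Thus $E|X|^2\to2\operatorname{tr}\langle q\rangle$ and $E|X|^4$ is bounded. Part (a) follows from (B.4) on letting $M\to\infty$.

For (b), we replace each $\delta_{g,I-V_g}$ in (3.2) by
$$\cos^2\!\omega_g\ \delta_{g,T_g}+\sin^2\!\omega_g\ \delta_{g,I-V_g},\qquad\omega_g=\frac\pi2\min\{1,(|e|/M-1)_+\}.$$
The bounded matrices $T_g$ and the constants $L$, $L'$ and $M$ will be chosen below and do not depend on $n$. Call the result $\delta_n^\epsilon$.

Since $e$ has bounded derivative, the new weights add at most $C/M^2$ in Lemma 3.1, with $C$ independent of $M$. The estimate $\delta_{g,T_g}$ receives weight only where $|e|\le2M$. By Proposition 3.1, $\operatorname{SURE}(\delta_n^\epsilon)-\min_{\Theta_n}U$ is therefore bounded above uniformly in $z$. This proves that the regret is bounded.

Under the model, $ED(\theta_n;Z)\le2b_n$. With probability tending to 1, then, $D(\theta_n;Z)\le\gamma^2K$ and $\omega=0$. By Lemmas A.1 and A.3, $H^{1/2}(\tilde\theta-\theta_n)=X+o_p(1)$.

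Pass to a subsequence along which the position of $\theta_n$ relative to the lattice converges. Let $\xi$ be centered Gaussian noise on $(0,\infty)$ with covariance operator $2Q$. For each nearby lattice point $g$, the central limit theorem and the first formula in (B.2) give, jointly in law,
$$X\to\int w\,\xi,\qquad e_l\to\int u_l\,(I-P)\xi.$$
Regard $T=T_g$ as an operator on the span of the $u_l$, extended by 0. By (3.1), $\operatorname{SURE}(\delta_{g,T})-U(\theta_n)$ converges in law to a variable with mean
$$2\operatorname{tr}(PQ)+2\operatorname{tr}\{(T'T-2T)(I-P)Q(I-P)\}+4\operatorname{tr}\{T(I-P)Q\}=2\operatorname{tr}(GQG'),\tag{D.1}$$
where now $G=P+T(I-P)$.

To choose $T$, let $v$ be the projection of $w$ on the span of the $u_l$. The functions $q^{1/2}u_l$ span the step functions on the bands, and $q^{-1/2}w\in L^2$. So there are vectors $y$, with components in the span of the $u_l$, such that $q^{1/2}y\to q^{-1/2}w$ in $L^2$ as $L\to\infty$. Then $\Lambda=\int yw'\,dx\to\langle1/q\rangle$. Set $T\varphi=v'\Lambda^{-1}\int y\varphi\,dx$. This gives
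$$G\varphi=(w-v)'\int w\varphi\,dx+v'\Lambda^{-1}\int y\varphi\,dx.$$
Hence (D.1) tends to $2\operatorname{tr}(\langle1/q\rangle^{-1})=p/\alpha$, uniformly in $\alpha$.

Use this $T$, computed at the order of $g$, as $T_g$. Take $L$ and then $L'$ so large that (D.1) is at most $p/\alpha+\epsilon/2$ within one lattice spacing of $g$.

Mixing in $\delta_{g,I-V_g}$ adds at most $C(1+|e|^2)1\{|e|>M\}+C/M^2$ to SURE. For large $M$, the mean of this term under the limit law is below $\epsilon/2$. Finally, $\operatorname{SURE}(\delta_n^\epsilon)-U(\theta_n)$ is bounded above, so Fatou's lemma gives $\limsup\mathcal E(\delta_n^\epsilon,\theta_n)\le p/\alpha+\epsilon$. $\square$
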